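# Limits of Evaluating Counterfactual Fairness on Principal Strata with Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness audits increasingly compare many protected groups at once. Counterfactual fairness on principal strata asks that the protected attribute have no average effect on a binary prediction among people whose outcome it leaves unchanged. For two groups and a binary outcome, it can be evaluated with four inequalities or a linear program in sixteen variables. We study how far these methods extend to $K$ groups, imposing the criterion on every pair of groups and assuming only unconfoundedness and positivity. With a binary outcome and a four-valued covariate over which the criterion is averaged, we construct distributions that refute fairness although any $(K-1)/4$ of the groups are consistent with it. With a larger but fixed number of covariate values, evaluation is NP-complete, and exact linear programs need size $2^{\Omega(K/\log K)}$ for infinitely many $K$. The direct program with $O(4^K)$ variables is therefore nearly optimal in the exponent. In the same setting, detecting a violation of size $\varepsilon$ requires examining $\varepsilon^{-\Theta(1)}$ groups jointly in the worst case. Analogous bounds hold without covariates when the outcome has a larger, still fixed, number of values.

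## 1 INTRODUCTION

Predictions made by algorithms now inform decisions about insurance, credit and education, and the protected attributes in these decisions are seldom binary. A life insurer may have to treat fairly every combination of gender, ethnicity and disability status, each of which may also affect lifetime. A useful fairness criterion should remain possible to evaluate as such groups are added.

The manuscript *Counterfactual Fairness Using Principal Stratification* [CFPS] protects people whose outcome would be the same under either value of a binary attribute; see also Li et al. [2025]. It gives four inequalities whose failure refutes fairness, a linear program over principal strata, and a post-processing method. It leaves general attributes and outcomes open.

Earlier work suggests that adding groups should be easy. The four inequalities are the instrumental inequalities of Pearl [1995], with the attribute as instrument, the outcome as treatment and the prediction as response. Bhadane et al. [2025] also use these inequalities to test fairness. For a binary treatment and response, Kédagni and Mourifié [2020] give one list of inequalities that is complete for every instrument. For categorical variables, Song et al. [2024] give a linear system whose size is linear in the number of instrument values. Kolesár et al. [2026] likewise avoid enumerating principal strata.

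The closest lower bounds do not contradict this expectation. Those of Boushehrian et al. [2026] are exponential in the number of response values, but polynomial in the number of instrument values when the response is fixed. Pitowsky [1991] shows that it is NP-complete to decide whether given pairwise probabilities come from a joint distribution. There the input can describe a graph directly, with one number for each pair. In our problem each group supplies a bounded number of marginal probabilities, and every pair is subject to the same equation.

We show that the expectation nevertheless fails. For fixed numbers of outcome and covariate values, no list of inequalities on boundedly many groups is complete, evaluation is NP-complete, and the program over principal strata cannot be made much smaller. The proofs first force a sequence of counterfactual events to be disjoint, using only marginal probabilities and fairness. They then use these events to encode an arbitrary graph. One step adapts the folding recursions of Ben-Tal and Nemirovski [2001] and Yarotsky [2017]. The bound on linear programs uses a theorem of Göös et al. [2018].

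## 2 COUNTERFACTUAL FAIRNESS WITH MANY GROUPS

Let $A\in\{1,\ldots,K\}$ be the protected attribute, $Y$ an outcome with at most $m$ values, $S$ a binary prediction, and $X$ a covariate with at most $d$ values. The case $d=1$ means that there is no covariate. Write $Y(a)$ and $S(a)$ for the potential values.

**Assumption 1** *$A\perp\{Y(a),S(a)\}_{a=1}^K\mid X$, and $\mathrm{pr}(A=a\mid X)>0$ for all $a$.*

The data then identify the *table* $p=(p_1,\ldots,p_K)$, where $p_a$ is the law of $(X,Y(a),S(a))$. Any $K$ laws with a common $X$-margin can arise. A *model* for $p$ is a joint law of $X$ and all potential values with these margins. Define

$$\tau_y(a,b)=\mathbb E\big[\{S(a)-S(b)\}\,1\{Y(a)=Y(b)=y\}\big],\qquad \tau(a,b)=\sum_y\tau_y(a,b).$$

We apply the two definitions of [CFPS] to each pair of groups.

**Definition 1** *The prediction is fair if $\tau_y(a,b)=0$ for all $a,b,y$.*

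**Definition 2** *The prediction is fair if $\tau(a,b)=0$ for all $a,b$.*

In the insurance example, take the people whose lifetime would be the same in groups $a$ and $b$. Definition 2 says that their rate of high premiums would be the same in both groups. Both definitions average over $X$. Evaluation within one value of $X$, which [CFPS] also considers, is the case $d=1$.

Let $\rho(p)$ be the minimum over models of $\max_{a,b,y}|\tau_y(a,b)|$ under Definition 1, and of $\max_{a,b}|\tau(a,b)|$ under Definition 2. We call $p$ *compatible* if $\rho(p)=0$. Otherwise the data refute fairness. A set $B$ of groups is compatible if its subtable $p_B$ is. Every theorem below holds under either definition.

It is instructive to compare the stronger requirement that $S(a)=S(b)$ for every individual with $Y(a)=Y(b)$. This says that $S(a)=f(Y(a))$ for a random function $f$, which is the instrumental variable model. Given $X$, the law of $f$ has $2^m-1$ parameters and each group restricts it to a polytope. Groups can be joined independently given $(X,f)$, so only the intersection of these polytopes matters. By Helly's theorem it suffices to check $2^m$ groups at a time. The difficulty below is thus caused by averaging within the strata.

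## 3 LOWER BOUNDS FOR EVALUATION

Proofs are in the supplementary material.

### 3.1 TESTABLE INEQUALITIES

We first ask whether Corollary 1 of [CFPS] can be completed by inequalities on three, four, or any fixed number of groups.

**Theorem 1** *Let $(m,d)=(2,4)$. For every $k\ge1$ there is an incompatible table with $4k+1$ groups in which every $k$ groups are compatible. The same holds for $(m,d)=(29,1)$ with $4k+46$ groups.*

A compatible subtable extends to a compatible table by duplicating groups. The table in Theorem 1 therefore satisfies every valid testable implication, linear or not, that involves at most $k$ groups.

### 3.2 LINEAR PROGRAMS AND OTHER ALGORITHMS

The program of [CFPS] extends to $K$ groups with $d(2m)^K$ nonnegative variables, one for each value of $X$ and of the potential values. More generally, call a linear system in $p$ and auxiliary variables an *exact program* if it is feasible precisely for the compatible tables. Its size is its number of inequalities.

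**Theorem 2** *Let $(m,d)=(2,216)$ or $(m,d)=(1513,1)$.*

*(a) Deciding compatibility is NP-complete. For an absolute constant $C$, it is NP-hard to distinguish $\rho(p)=0$ from $\rho(p)\ge K^{-C}$, even when the entries of $p$ have a common denominator at most $K^C$.*

*(b) For infinitely many $K$, every exact program has size $2^{\Omega(K/\log K)}$.*

Eight binary covariates are thus enough to make evaluation hard with a binary outcome. Part (b) needs no complexity assumption. It shows that no reformulation can improve the exponent of the direct program by more than a logarithmic factor for all $K$.

### 3.3 APPROXIMATE EVALUATION AND POST-PROCESSING

An auditor may be content to detect violations of size $\varepsilon$. The number of groups that must be examined together is then bounded, but grows as a power of $1/\varepsilon$.

**Theorem 3** *(a) For every table and $\varepsilon>0$, some set $B$ of at most $(4dm/\varepsilon+1)^{2dm}$ groups satisfies $\rho(p_B)\ge\rho(p)-\varepsilon$.*

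*(b) Let $(m,d)$ be as in Theorem 2. There is an absolute constant $c>0$ such that, for every small $\varepsilon$, some table has $\rho(p)\ge\varepsilon$ although every set of at most $\varepsilon^{-c}$ groups is compatible.*

The post-processing method of [CFPS] overwrites the prediction in group $a$ by $s$ with probability $\varepsilon_{as}$. Let $\varepsilon^*(p)$ be the least value of $\sum_{a,s}\varepsilon_{as}$ for which the resulting table is compatible.

**Corollary 1** *Let $(m,d)$ be as in Theorem 2. It is NP-hard to distinguish $\varepsilon^*(p)=0$ from $\varepsilon^*(p)\ge K^{-C}$, and hence to approximate $\varepsilon^*(p)$ within any multiplicative factor.*

## 4 NUMERICAL EXAMPLE

Table 1 shows the construction of Theorem 1 for $k=2$, with one duplicate group removed. Every pair of groups passes the evaluation of [CFPS].

Table 1: Values of $32\,\mathrm{pr}(Y=1\mid A,X)$, with $X$ uniform. In bold cells $S=Y$, and in the other cells $S=0$.

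| Group | $X=1$ | $X=2$ | $X=3$ | $X=4$ |
|---|---|---|---|---|
| 1 | **16** | **16** | 32 | 32 |
| 2 | 16 | 32 | **8** | **8** |
| 2′ | 32 | 16 | **8** | **8** |
| 3 | **4** | **4** | 24 | 32 |
| 3′ | **4** | **4** | 32 | 24 |
| 4 | 12 | 20 | **2** | **2** |
| 4′ | 20 | 12 | **2** | **2** |
| 5 | **1** | **1** | 24 | 26 |

Give each value of $X$ mass 32. Write $V_a=\{Y(a)=1,S(a)=1\}$ and $W_a=\{Y(a)=1,S(a)=0\}$. Fairness says that $V_a\cap W_b$ and $W_a\cap V_b$ have equal mass.

The overlap of $V_2$ and $W_3$ is already 8 on $X=4$, and the reverse overlap is at most 8. Hence $V_3\subset W_2$, and $W_3$ avoids $V_2$ on $X=3$. The same argument for the other pairs among the first five rows shows that $V_3$ avoids $V_1$, and that $W_{3'}$ avoids $V_2$ on $X=4$.

Now $W_4$ meets $V_1\cup V_3$ in mass at least $20+20-32=8$ on $X=2$. This forces $V_4\subset W_3$, and likewise $V_4\subset W_{3'}$, so $V_4$ avoids $V_2$. Finally, $W_5$ meets $V_2\cup V_4$ in mass at least $2+4=6$, while the two reverse overlaps total at most 4. No fair model exists.

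## 5 CONCLUSION

We have shown that the evaluation methods for counterfactual fairness on principal strata admit no compact exact extension to many groups in general, when fairness is imposed on every pair. The pooled Definition 2, proposed in [CFPS] to ease generalization, is subject to the same bounds as Definition 1.

These are worst-case results. The constants are not optimized, and the violations in our examples shrink as $K$ grows, as Theorem 3(a) shows they must. We prove no lower bound for a binary outcome without covariates. It would be interesting to find the smallest values of $m$ and $d$ at which evaluation becomes hard, and the exact exponent in Theorem 3.

## References

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

S. Bhadane, J. M. Mooij, P. Boeken, and O. Zoeter. Revisiting the Berkeley admissions data: Statistical tests for causal hypotheses. arXiv:2502.10161, 2025.

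A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

[CFPS] Counterfactual fairness using principal stratification. Manuscript.

M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1), 2018.

D. Kédagni and I. Mourifié. Generalized instrumental inequalities: Testing the instrumental variable independence assumption. *Biometrika*, 107(3), 2020.

M. Kolesár, J. L. Montiel Olea, and J. Roth. Evaluating counterfactual policies using instruments. arXiv:2512.24096, 2026.

H. Li, Z. Tang, Z. Jiang, Z. Fang, Y. Liu, Z. Geng, and K. Zhang. Fairness on principal stratum: A new perspective on counterfactual fairness. In *International Conference on Machine Learning*, 2025.

J. Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*, 1995.

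I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50, 1991.

Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## SUPPLEMENTARY MATERIAL

### A.1 DESIGNS

A *design* consists of finitely many *regions* with given masses and finitely many groups. For each group $g$ and region $R$ it prescribes two nonnegative numbers, $\mu(V_g\cap R)$ and $\mu(W_g\cap R)$, with sum at most the mass of $R$. Numbers that we do not mention are zero.

A *realization* is an atomless measure space $(\Omega,\mu)$, partitioned into the regions, together with sets $V_g,W_g$ that have the prescribed measures and satisfy $V_g\cap W_g=\emptyset$. Put

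$$\Phi(g,h)=\mu(V_g\cap W_h)-\mu(W_g\cap V_h).$$

Let $\beta$ be the minimum of $\max_{g,h}|\Phi(g,h)|$ over realizations. A set of groups is *balanced* if some realization has $\Phi=0$ on all its pairs.

A design defines a table with a binary outcome. Normalize $\mu$, let $X$ be the region, and let $(Y(g),S(g))$ equal $(1,1)$ on $V_g$, $(1,0)$ on $W_g$, and $(0,0)$ elsewhere. Then $\tau_0=0$ and $\tau_1=\Phi/\mu(\Omega)$. Conversely, every model for this table gives a realization after taking a product with $[0,1]$. Under either definition, therefore, $\rho=\beta/\mu(\Omega)$, and the balanced sets are the compatible sets.

The next lemma replaces the covariate by outcome values.

**Lemma 1** *A design with $d$ regions gives a table with no covariate, $7d+1$ outcome values and $11d+1$ additional groups, with the following properties.*

*(i) A balanced set, together with the additional groups, is compatible.*

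*(ii) $\beta/\mu(\Omega)\le C_d\,\rho$, where $C_d$ depends only on $d$.*

*(iii) For fixed region masses, the table is affine in the prescribed measures.*

*Proof.* Replace each region $R$ by seven *cells* $R,R^+,R^-,R_{11},R_{12},R_{21},R_{22}$, each of mass $\mu(R)$. An original group with measures $(v,w)$ in $R$ keeps them. It also receives $V$-measure $w$ in $R^+$ and $W$-measure $v$ in $R^-$.

For each $R$, add four groups $a_1,a_2,b_1,b_2$ with

$$V_{a_i}=R,\quad W_{a_i}=R^+\cup R_{i1}\cup R_{i2},\qquad W_{b_j}=R,\quad V_{b_j}=R^-\cup R_{1j}\cup R_{2j}.$$

Add one group $o$ with $V_o=W_o=\emptyset$. The outcome values are the cells and a symbol $*$. For each group so far, let $(Y,S)$ be $(*,1)$ on $V$, $(*,0)$ on $W$, and $(C,1)$ on the rest of cell $C$. Finally, for each cell $C$ add a *marker* group with $Y\equiv C$ and $S=1_C$.

The table records only the normalized law of $(Y,S)$ in each group. This gives (iii). In every model, at most one $\tau_y$ can be nonzero for each pair, so the two definitions agree.

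For (i), extend a balancing realization as just described. Before normalization,

$$\Phi(a_i,b_j)=\mu(R)-\mu(R_{ij})=0,\qquad \Phi(a_i,g)=w-w=0,\qquad \Phi(b_j,g)=v-v=0$$

for an original group $g$. The new cells contribute nothing between original groups. A marker shares its outcome with another group only inside its cell, where both predictions are 1. All remaining pairs have no overlap between a $V$ and a $W$.

For (ii), take an optimal model, scale it to total mass $7\mu(\Omega)$, and put $\delta=7\mu(\Omega)\rho$. Identify each cell $C$ with the event $\{Y(o)=C\}$, which has exactly the intended mass. Define $V_g$ and $W_g$ by the values $(*,1)$ and $(*,0)$, and put $U_g=V_g\cup W_g$. Relations in the rest of this proof hold up to measure $O_d(\delta)$.

For a group $g$ that is not a marker, comparison with the marker of $C$ places $\{Y(g)=C\}$ inside that marker's event $\{S=1\}$. Taking $g=o$ shows that this event is $C$. Thus $\{Y(g)=C\}\subset C$ for every cell, and so $\mu(U_g\cap C)$ has its intended value. In particular, $U_{a_i}\cap U_{b_j}=R\cup R_{ij}$.

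Consider the identity

$$\mu(U_g\cap U_h)=\mu(V_g\cap U_h)+\mu(U_g\cap W_h)-\Phi(g,h).$$

For $(g,h)=(a_i,b_j)$, the left side is $2\mu(R)=\mu(V_{a_i})+\mu(W_{b_j})$. Hence $V_{a_i}$ and $W_{b_j}$ lie in $R\cup R_{ij}$. This holds for all $i,j$, so $V_{a_i}=W_{b_j}=R$.

Comparing an original group $g$ with $a_1$ and $b_1$ now gives

$$\mu(W_g\cap R)=\mu(V_g\cap R^+)\le w,\qquad \mu(V_g\cap R)=\mu(W_g\cap R^-)\le v.$$

Since $\mu(U_g\cap R)=v+w$, equality holds throughout. So $g$ has no $W$ in $R^+$ and no $V$ in $R^-$, and only the cells $R$ contribute to $\Phi$ between original groups. Restrict to these cells, and alter each group on measure $O_d(\delta)$ to make its prescribed measures exact. The resulting realization has $\max|\Phi|=O_d(\delta)$. ∎

### A.2 FORCING DISJOINT EVENTS

A *ruler* with $N$ levels has four regions $R_1,\ldots,R_4$ of mass 1. Odd levels have *home* regions $R_1,R_2$ and *away* regions $R_3,R_4$. Even levels have the reverse. Put

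$$\pi_k=2^{-k},\qquad J_k=\{j:1\le j<k,\ k-j\text{ odd}\},\qquad t_k=\sum_{j\in J_k}\pi_j.$$

Let $R,R'$ be the two away regions of level $k$. A *member labeled* $(k,R)$ is a group with $V$-measure $\pi_k$ in each home region and

$$\mu(W\cap R)=1-t_k,\qquad \mu(W\cap R')=1-t_k+2\pi_k|J_k|.$$

These numbers lie in $[0,1]$, because $t_k<1$ and $2\pi_k\le\pi_j$ for $j<k$. A ruler has at least one member with each label.

**Lemma 2** *(a) A ruler has a realization with $\Phi=0$ in which each member of level $k$ has $V\cap R=I_k^R$ in each home region $R$. Here the $I_k^R$ are disjoint intervals of length $\pi_k$.*

*(b) Let $N$ be even. Suppose that a realization has $|\Phi|\le\delta$ for all pairs of members whose levels have opposite parity. Then there are disjoint sets $I_1,I_3,\ldots,I_{N-1}\subset R_1$ such that every member $f$ of odd level $k$ satisfies*

$$\mu\big((V_f\cap R_1)\,\triangle\,I_k\big)\le13\cdot3^NN\delta.$$

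*Proof.* (a) For a member labeled $(k,R)$, let $W$ contain the part of both away regions outside the intervals of the levels in $J_k$. Add a subset of measure $2\pi_k$ of each $I_j^{R'}$ with $j\in J_k$. If $h$ has level $k$ and $g$ has level $j\in J_k$, then $\mu(V_g\cap W_h)=2\pi_k$. Also $V_h\subset W_g$, so $\mu(W_g\cap V_h)=2\pi_k$. For levels of equal parity, both terms of $\Phi$ vanish.

(b) For $k\le N+1$, a *$k$-selection* chooses one member $g_j$ of each level $j\in J_k$. Write $O=\bigcup_jV_{g_j}$, and let $D_k$ be the maximum of $2t_k-\mu(O)$ over $k$-selections. In each away region of level $k$, the measure of $O$ lies between $t_k-D_k$ and $t_k$. Put $\eta_k=D_k+N\delta$.

For $h$ labeled $(k,R)$, we have $\mu(O\cap W_h\cap R')\ge\mu(O\cap R')+\mu(W_h\cap R')-1$. Therefore

$$\sum_j\mu(V_{g_j}\cap W_h)\ge\mu(O\cap W_h\cap R)+2\pi_k|J_k|-D_k.$$

On the other hand,

$$\sum_j\mu(W_{g_j}\cap V_h)=2\pi_k|J_k|-\sum_j\mu(V_h\setminus W_{g_j}).$$

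The left sides differ by at most $N\delta$, so

$$\mu(O\cap W_h\cap R)+\sum_j\mu(V_h\setminus W_{g_j})\le\eta_k. \tag{1}$$

A $(k+2)$-selection consists of a $k$-selection and a member $f$ of level $k+1$. Its deficit is at most $D_k+\mu(V_f\cap O)$. For each away region $R$ of level $k$, take $h$ labeled $(k,R)$. Then

$$\mu(V_f\cap O\cap R)\le\mu(V_f\setminus W_h)+\mu(O\cap W_h\cap R)\le\eta_{k+1}+\eta_k.$$

The first term is bounded by (1) for $f$ and a $(k+1)$-selection containing $h$, and the second by (1) for $h$. Hence $\eta_{k+2}\le3\eta_k+2\eta_{k+1}$. Since $D_1=D_2=0$, induction gives

$$\eta_k\le3^kN\delta\qquad(k\le N+1). \tag{2}$$

Put $\eta=3^NN\delta$, and fix a member $g_j$ of each odd level. For odd $k$, let $O_k=R_1\cap\bigcup_{j<k,\ j\text{ odd}}V_{g_j}$ and $I_k=(V_{g_k}\cap R_1)\setminus O_k$. Fix $h$ labeled $(k+1,R_1)$. For any member $f$ of level $k$, apply (1) and (2) to the selection $g_1,g_3,\ldots,g_{k-2},f$. This gives

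$$\mu(V_f\cap O_k)\le\eta,\qquad \mu(O_k)\ge t_{k+1}-\pi_k-\eta,\qquad \mu\big((O_k\cup V_f)\cap W_h\cap R_1\big)\le\eta.$$

Thus $Z=R_1\setminus(O_k\cup W_h)$ has measure at most $\pi_k+2\eta$ and contains all but $2\eta$ of $V_f\cap R_1$. These two sets differ by at most $6\eta$. The same holds for $f=g_k$, and $I_k$ differs from $V_{g_k}\cap R_1$ by at most $\eta$. The triangle inequality completes the proof. ∎

**Proof of Theorem 1.** Take a ruler with $N=2k$ levels and one member per label. Add a group $h$ labeled $(N+1,R_3)$, but increase $\mu(W_h\cap R_3)$ by $\pi_N$.

Suppose that all $4k+1$ groups are balanced. Then (2) gives $D_{N+1}=0$. The derivation of (1) did not use $\mu(W_h\cap R)$, so it applies to $h$ and gives $\mu(O\cap W_h\cap R_3)=0$. But $\mu(O\cap R_3)+\mu(W_h\cap R_3)=1+\pi_N$, a contradiction.

A set of groups without $h$ is balanced by Lemma 2(a). A set of $k$ groups containing $h$ misses some even level $j$ entirely. Use Lemma 2(a) with $N+1$ levels, and place the extra part of $W_h$ in $I_j^{R_3}$. This changes $\Phi$ only for pairs involving level $j$, so the set is balanced. Lemma 1 gives the case $(m,d)=(29,1)$. ∎

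### A.3 DIFFERENT RULES FOR DIFFERENT TYPES

Partition the groups of a design into *types*. A *rule* for two distinct types $T,T'$ requires either

$$\Phi(g,h)=\alpha_g-\alpha_h\quad\text{for all }g\in T,\ h\in T',$$

or the same with $\ge$ in place of $=$. The numbers $\alpha$ may depend on the rule. Each unordered pair of types has at most one rule.

**Lemma 3** *Consider a design with $K$ groups, $q$ types and $r$ rules. Let $M$ bound its total mass and every $|\alpha|$. One can add at most $r+q^2$ regions, of total mass $O((r+1)K^2M)$, with the following properties.*

*(i) If an original realization satisfies the rules on all pairs in a set $B$, then $B$ is balanced in the new design.*

*(ii) A new realization with $\max|\Phi|\le\delta$ restricts to an original realization that satisfies the rules within $\delta$.*

*(iii) For fixed types and $M$, the new region masses are fixed and the new prescribed measures are affine in the $\alpha$'s.*

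*Proof.* For each rule add a region of mass $2M$. In it, each $g\in T\cup T'$ has $V$-measure $M-\alpha_g$ and $W$-measure $M+\alpha_g$. These groups fill the region, so it contributes $\alpha_h-\alpha_g$ to $\Phi(g,h)$ in every realization. The regions of other rules contribute nothing to pairs in $T\times T'$. Each rule now reads $\Phi=0$ or $\Phi\ge0$, and $|\Phi|\le M'=(2r+1)M$ for all pairs.

Next, a *slack region* for an ordered pair of types $(T,T')$ consists of one piece of mass $2M'$ for each $(g,h)\in T\times T'$ with $g\ne h$. In that piece, give $g$ a $V$-set and $h$ a $W$-set, both of measure $M'$. The design records only the totals over the region. By choosing the overlaps, we can add any amount in $[0,M']$ to each $\Phi(g,h)$ separately.

Add a slack region for every ordered pair of types between which there is no rule, including pairs $(T,T)$. For a rule $\Phi\ge0$ on $T\times T'$, add one for $(T',T)$ only. These regions can cancel every value that the rules allow, which proves (i).

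In any realization, the slack regions contribute zero to a pair with an equality rule and a nonpositive amount to a pair with a rule $\Phi\ge0$. This proves (ii), and (iii) is immediate. ∎

### A.4 ADDRESSES

We next give groups $L$-bit addresses, using a bounded number of regions and losing only a factor $2^{O(L)}$ in precision. Put

$$\theta=2^{-4L},\qquad\lambda=2^{-6L-1},\qquad\gamma_\ell=4^{L-\ell}\lambda.$$

For an address $s\in\{-1,+1\}^L$, define $\sigma_L=\lambda$ and $\sigma_\ell=\gamma_\ell+2s_{\ell+1}\sigma_{\ell+1}$ for $\ell<L$. Backward induction gives $\lambda\le\sigma_\ell\le2\gamma_\ell-\lambda\le\theta$.

Define six vectors indexed by $i\in\{1,\ldots,L\}\times\{-,+\}$:

$$z^0(\ell,s_\ell)=\sigma_\ell,\qquad z^0(\ell,-s_\ell)=0,\qquad z^1=z^2=z^3=z^4=\theta-z^0,\qquad z^5=z^0.$$

For all $i$ and all $\ell<L$, they satisfy

$$z^0(i)+z^r(i)=\theta\quad(1\le r\le4),\qquad z^1(i)+z^5(i)=\theta, \tag{3}$$

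$$z^0(\ell{+}1,+)+z^5(\ell{+}1,+)+z^1(\ell{+}1,-)+z^2(\ell{+}1,-)+z^3(\ell,+)+z^4(\ell,-)=4\theta-\gamma_\ell, \tag{4}$$

$$z^0(1,+)+z^1(1,-)=\theta+s_1\sigma_1. \tag{5}$$

No equation uses a superscript twice, and only the right side of (5) depends on $s$.

A *block* contains six rulers, numbered $0,\ldots,5$, on disjoint regions. Each has $4L$ levels and one member per label. Identify the $2L$ odd levels with the indices $i$, and let $H_r$ be region $R_1$ of ruler $r$. The block has two further kinds of group.

* There is one *checker* for each equation in (3)–(5). For each term $z^r(i)$ of its equation, the checker is an additional member of ruler $r$ at level $i$. It also has the $W$-measure needed to fill $H_0\setminus V$.
* A *reader* $g$ with address $s$ has a set $Z_g^r\subset H_r$ of prescribed measure $\sum_i z^r(i)$ for each $r$. For $r\ge1$, this set is $W_g\cap H_r$. The set $Z_g^0$ is $V_g\cap H_0$ for a *$V$-reader* and $W_g\cap H_0$ for a *$W$-reader*.

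Let $\kappa_g=\mu(Z_g^0)$ for a $V$-reader and $\kappa_g=0$ for a $W$-reader. A checker $c$ fills $H_0$, so every realization satisfies

$$\Phi(c,g)+\kappa_g=\sum_r\mu(V_c\cap Z_g^r). \tag{6}$$

The *block rules* are as follows. First, $\Phi=0$ between the even-level members and both the odd-level members and the checkers. Second, for each checker $c$ and reader $g$, the quantity (6) equals the right side of $c$'s equation at $g$'s address. These rules have the form required in Section A.3 if the checker of (5) is given a type separate from the other checkers.

**Lemma 4** *(a) Some realization satisfies the block rules and has $\mu(Z_g^0\cap Z_h^0)\ge\lambda$ for all readers whose addresses are not negatives of each other.*

*(b) If a realization satisfies the block rules within $\delta$, then $\mu(Z_g^0\cap Z_h^0)\le2^{O(L)}\delta$ for all readers whose addresses are negatives of each other.*

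*Proof.* Even-level members have no $V$ in $H_0$. A checker's extra $W$ therefore does not affect its comparisons with them, and Lemma 2 applies to each ruler with its checkers included.

(a) Use Lemma 2(a). In the interval of level $i$ in $H_r$, let $Z_g^r$ be the initial segment of length $z^r(i)$. This fits, because each interval has length at least $\theta$. Equations (3)–(6) give the rules. If two addresses agree in coordinate $\ell$, their readers overlap by at least $\lambda$ in the interval $(\ell,s_\ell)$ of $H_0$.

(b) Let $I_i^r\subset H_r$ be the disjoint sets from Lemma 2(b). Fix a reader $g$ with address $s$, and put $\hat z^r(i)=\mu(Z_g^r\cap I_i^r)$. By (6), these numbers satisfy (3)–(5) within $\eta=2^{O(L)}\delta$. Write

$$\hat\sigma_\ell=\hat z^0(\ell,+)+\hat z^0(\ell,-),\qquad \phi_\ell=\hat z^0(\ell,+)-\hat z^0(\ell,-).$$

Substituting (3) into (4) and (5) gives

$$\phi_1=s_1\sigma_1+O(\eta),\qquad 2\phi_{\ell+1}=\hat\sigma_\ell-\gamma_\ell+O(\eta).$$

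Put $e_\ell=\hat\sigma_\ell-s_\ell\phi_\ell=2\hat z^0(\ell,-s_\ell)\ge0$. With $\Delta_\ell=\hat\sigma_\ell-\sigma_\ell$ and $\Delta_0=0$, the recursion for $\sigma$ yields

$$\Delta_\ell=e_\ell+\tfrac12s_\ell\Delta_{\ell-1}+O(\eta).$$

Define $\omega_L=1$ and $\omega_\ell=1+\tfrac12s_{\ell+1}\omega_{\ell+1}$. Induction gives $|\omega_\ell-1|\le1-2^{\ell-L}$, so $2^{-L}\le\omega_\ell\le2$. Multiplying the last display by $\omega_\ell$ and summing gives

$$\sum_\ell\Delta_\ell=\sum_\ell\omega_\ell e_\ell+O(L\eta).$$

Let $e_0$ be the measure of the part of $Z_g^0$ outside all the $I_i^0$. The total measure of $Z_g^0$ is $\sum_\ell\sigma_\ell$, so $e_0+\sum_\ell\Delta_\ell=0$. Hence $e_0+e_1+\cdots+e_L=O(2^LL\eta)$.

Thus $Z_g^0$ lies in $\bigcup_\ell I^0_{(\ell,s_\ell)}$ up to measure $2^{O(L)}\delta$. For the addresses $s$ and $-s$, these unions are disjoint. ∎

### A.5 ENCODING A GRAPH

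For a graph $G$, let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of its independent sets.

**Proposition 1** *Let $G$ have $n\ge2$ vertices and $n'$ edges. Let $\xi\in[0,1]^n$ satisfy $\xi_u+\xi_v\le1$ on every edge. One can construct in polynomial time a design with at most 216 regions, $K=2n+n'+O(\log n)$ groups and total mass $O(K^2)$. Its region masses do not depend on $\xi$, its prescribed measures are affine in $\xi$, and it has the following properties.*

*(i) If $\xi\in\mathrm{STAB}(G)$, then $\beta=0$.*

*(ii) Each edge $uv$ has its own group $F_{uv}$. If $\xi\in\mathrm{STAB}(G-uv)$, the set of all other groups is balanced.*

*(iii) The vector $\xi$ is within $n^{O(1)}\beta$ of $\mathrm{STAB}(G)$ in the maximum norm.*

*Proof.* Put $L=\lceil\log_2n\rceil$, give the vertices distinct addresses $s^v$, and orient the edges. Create a region $R_*$ of mass $\lambda$ and three types of group, $P$, $Q$ and $F$. In $R_*$:

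* $P_v$ has $W$-measure $\lambda\xi_v$;
* $Q_v$ has $V$-measure $\lambda\xi_v$;
* $F_{uv}$ has $V$-measure $\lambda\xi_u$ and $W$-measure $\lambda\xi_v$.

Create three blocks on disjoint regions. Their readers and three further rules are given in Table 2.

Table 2: Readers, addresses and rules. Each rule applies to all pairs of groups of the two types shown.

| Block | $V$-readers | $W$-readers | Rule |
|---|---|---|---|
| 1 | $Q_v$, address $s^v$ | $P_w$, address $-s^w$ | $\Phi(Q_v,P_w)\ge\lambda\xi_w$ |
| 2 | $F_{uv}$, address $s^u$ | $P_w$, address $-s^w$ | $\Phi(F_{uv},P_w)\ge\lambda\xi_w$ |
| 3 | $Q_w$, address $s^w$ | $F_{uv}$, address $-s^v$ | $\Phi(Q_w,F_{uv})\ge\lambda\xi_w$ |

Two reader types share only $R_*$ and one block, and no reader has $V$ in any $H_r$ with $r\ge1$. So for a $V$-reader $g$ and a $W$-reader $h$ in the same row,

$$\Phi(g,h)=\mu(V_g\cap W_h\cap R_*)+\mu(Z_g^0\cap Z_h^0), \tag{7}$$

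where the last term refers to the block of that row.

There are $3\cdot24+1=73$ regions. There are 11 types: the original odd-level members of all rulers, the even-level members of all rulers, two checker types per block, and $P,Q,F$. There are 22 rules: one between the two ruler types, six between checkers and even-level members, twelve between checkers and the readers of their block, and the three in Table 2. Apply Lemma 3 with $M=73$. The result has at most $73+22+121=216$ regions. It remains to study the rules in the design before Lemma 3 is applied.

For (i), write $\xi$ as a mixture of independent sets and partition $R_*$ in the same proportions. This gives sets $U_v\subset R_*$ of measure $\lambda\xi_v$ that are disjoint along edges. In $R_*$, take $W_{P_v}=V_{Q_v}=U_v$, $V_{F_{uv}}=U_u$ and $W_{F_{uv}}=U_v$. Realize the blocks by Lemma 4(a). When two addresses are negatives of each other, the first term of (7) meets the rule exactly. Otherwise the second term is at least $\lambda$. Lemma 3(i) now applies.

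For (ii), use the same construction for $G-uv$, and give $F_{uv}$ arbitrary disjoint sets of the prescribed measures in $R_*$.

For (iii), Lemma 3(ii) gives a realization that satisfies the rules within $\beta$. Put $U_v=W_{P_v}\cap R_*$. By (7) and Lemma 4(b), there is $\zeta=2^{O(L)}\beta$ such that, for every edge $uv$, each of the sets

$$U_u\setminus V_{F_{uv}},\qquad U_v\setminus V_{Q_v},\qquad (V_{Q_v}\cap R_*)\setminus W_{F_{uv}}$$

has measure at most $\zeta$. Since $V_{F_{uv}}$ and $W_{F_{uv}}$ are disjoint, $\mu(U_u\cap U_v)\le3\zeta$.

Let $U'_v$ be $U_v$ with the sets of all neighbors of $v$ removed. At each point of $R_*$, the vertices $v$ whose $U'_v$ contains the point form an independent set. Hence $(\mu(U'_v)/\lambda)_v\in\mathrm{STAB}(G)$. This vector is within $3n\zeta/\lambda=n^{O(1)}\beta$ of $\xi$. ∎

### A.6 PROOFS OF THE REMAINING RESULTS

The design of Proposition 1 gives a table $p(\xi)$ with $(m,d)=(2,216)$. By Lemma 1 it also gives one with $(m,d)=(1513,1)$ and a bounded number of additional groups. In both cases $p(\xi)$ is affine in $\xi$, balanced sets are compatible (together with any additional groups), and

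$$\operatorname{dist}_\infty\big(\xi,\mathrm{STAB}(G)\big)\le n^{O(1)}\rho\big(p(\xi)\big). \tag{8}$$

**Proof of Theorem 2.** (a) The direct program has polynomially many equations. If it is feasible, it has a basic solution with polynomially many nonzero entries of polynomial bit length. So the problem is in NP.

We reduce from 3-colorability. Given $G_0$ with $n_0$ vertices, let $G$ have the $n=3n_0$ vertices $(v,j)$ with $j\in\{1,2,3\}$. Join $(v,j)$ to $(v,j')$ for $j\ne j'$, and to $(u,j)$ for each edge $uv$ of $G_0$. Set $\xi\equiv1/3$.

If $G_0$ has a proper 3-coloring, its three cyclic shifts give independent sets with average $\xi$, so $\rho=0$. Otherwise every independent set has at most $n_0-1$ vertices, while the entries of $\xi$ sum to $n_0$. The distance in (8) is then at least $1/n$, so $\rho\ge K^{-O(1)}$.

All masses are integer multiples of $\lambda/3$, and their total is $O(K^2)$. The common denominator is therefore polynomial in $K$.

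(b) We use Theorem 1 of Göös et al. [2018] and the remark following it. They state that there is an infinite family of bounded-degree graphs $G$ on $n$ vertices such that every linear system projecting onto $\mathrm{STAB}(G)$ has $2^{\Omega(n/\log n)}$ inequalities.

For these graphs, $K=\Theta(n)$. Substitute $p=p(\xi)$ into an exact program, and add the $O(n)$ inequalities $0\le\xi_v\le1$ and $\xi_u+\xi_v\le1$ for edges $uv$. By Proposition 1(i) and (8), this system projects onto $\mathrm{STAB}(G)$. The bound follows. ∎

**Proof of Theorem 3.** (a) Each $p_a$ has $2dm$ entries. Sort the groups into grid boxes of side $\varepsilon/(4dm)$, and let $B$ contain one representative of each occupied box. Every group is within total variation distance $\varepsilon/4$ of its representative.

Extend an optimal model for $p_B$ by coupling each other group maximally to its representative, given $X$. The $X$-margins agree, so each mismatch has probability at most $\varepsilon/4$. Each $\tau_y$ and each $\tau$ is the expectation of a $[-1,1]$-valued function of two groups. It therefore differs from the value for their representatives by at most $\varepsilon$.

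(b) Let $G$ be a cycle of odd length $n$, and set $\xi\equiv1/2$. Independent sets have at most $(n-1)/2$ vertices, so the distance in (8) is at least $1/(2n)$. Thus $\rho\ge n^{-C'}$ for an absolute constant $C'$.

Any $n-1$ groups omit some $F_{uv}$. The graph $G-uv$ is a path, and $\xi$ is the average of its two color classes. These groups are therefore compatible by Proposition 1(ii). Take the largest odd $n\le\varepsilon^{-1/C'}$, and put $c=1/(2C')$. ∎

**Proof of Corollary 1.** If $\rho(p)=0$, then $\varepsilon^*(p)=0$. In general, take a fair model for an optimally post-processed prediction $S'$. For each $a$, draw $S(a)$ from its conditional law given $(X,Y(a),S'(a))$ under the post-processing. This gives a model for $p$ with $\mathrm{pr}\{S(a)\ne S'(a)\}\le\varepsilon_{a0}+\varepsilon_{a1}$.

The outcomes are unchanged, so for $a\ne b$ every $|\tau_y(a,b)|$ and $|\tau(a,b)|$ is at most $\varepsilon_{a0}+\varepsilon_{a1}+\varepsilon_{b0}+\varepsilon_{b1}$. Hence $\rho(p)\le\varepsilon^*(p)$, and Theorem 2(a) applies. ∎
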